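# Termination of the Counting Scheme for Word Equations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nepeivoda solves lists of word equations by specializing interpreters of the Nielsen transformation. The strongest of her three schemes branches on the first equation of the list, splits equations at variable-permutated prefixes and suffixes, and prunes by counting letters. We show that it is undecidable whether this scheme terminates on a given list. The problem is $\Sigma^0_1$-complete already for unsatisfiable lists over two letters. It remains so if counting is replaced by an exact test of the integer length constraints of the list. Consequently, the finite solution graphs have no computable size bound. The proof makes the scheme follow a circle rotation and encodes a tiling in the continued fraction of the rotation angle.

## 1 Introduction

The Nielsen transformation compares the first terms of the two sides of a word equation and guesses which is a prefix of the other. It reaches only finitely many equations when every variable occurs at most twice [10]. In general it diverges, so implementations add simplification rules.

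Nepeivoda [12] studies two such rules. One splits an equation where two prefixes, or two suffixes, must have equal length. The other discards an equation when one side must be longer than the other. Her scheme $\mathrm{AlgWE}_{\mathrm{Split}}$ splits at prefixes and terminates on strictly regular-ordered equations with repetitions. Her scheme $\mathrm{AlgWE}_{\mathrm{Count}}$ uses both rules and terminates on one-variable equations. It also terminates on most of her benchmarks, and she suggests looking for further terminating classes.

We ask whether that search can be completed: can one recognize the inputs on which $\mathrm{AlgWE}_{\mathrm{Count}}$ terminates? The inputs are plain word equations, whose satisfiability is decidable [9]. Nevertheless, the answer is negative.

The paper makes three contributions.

1. We prove that termination of $\mathrm{AlgWE}_{\mathrm{Count}}$ on lists of equations over two letters is $\Sigma^0_1$-complete.
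2. We prove the same for every decidable length test whose strength lies between letter counting and exact integer arithmetic on the lengths.
3. As an intermediate step, we obtain an undecidable problem about sums of vector-valued step functions along orbits of circle rotations.

Sec. 2 recalls the scheme, and Sec. 3 defines the rotation problem. Sec. 4 states the two reductions and derives the main theorem. Sec. 5 discusses its scope and earlier work, and Sec. 6 concludes. The Appendix proves the reductions in full.

## 2 Preliminaries

The letters are $\mathbf A$ and $\mathbf B$. A *term* is a letter or a variable. For a word $U$ of terms, the vector $\pi(U)$ has one coordinate for each variable, counting its occurrences, and one coordinate counting all letters together. Nonempty words with equal vectors are *var-permutated*.

A *left cut* of $U=V$ is a pair of var-permutated prefixes of $U$ and $V$. A *right cut* is such a pair of suffixes. An equation has a *clash* if its sides begin, or end, with two different letters.

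### 2.1 The Counting Scheme

The *solution tree* has nodes labelled by lists of equations. The children of a node are given by the *narrowings* of its first equation:

- $x\mapsto\varepsilon$, if a side begins with the variable $x$;
- $x\mapsto tx$, if one side begins with $x$ and the other with a term $t\ne x$.

A narrowing is applied to the whole list, which is then simplified. Common prefixes and suffixes are cancelled. Each equation is split at its left cuts and then at its right cuts. The pieces replace it in the list, with the piece whose sides are not var-permutated coming first. The node is *closed*, and has no children, if some equation has a clash or a length test rejects the list.

The scheme $\mathrm{AlgWE}_{\mathrm{Count}}$ uses the *counting test*. This test rejects when, for some equation $U=V$, one of the vectors $\pm(\pi(U)-\pi(V))$ is nonnegative and has a positive letter coordinate.

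**Definition 1.** A decidable length test is *admissible* if:

- it rejects whenever the counting test does;
- it rejects only when the linear equations $|U|=|V|$, taken over the whole list, have no common solution in nonnegative integer lengths of the variables.

The *solution graph* is obtained by leaving a node unexpanded when its label repeats that of an ancestor. The scheme *terminates* if this graph is finite. By the optimality lemma [12, Lemma 1], this is also the graph traced by specialization of the counting interpreter.

### 2.2 The Domino Problem

A *domino system* is a set of tiles $\{0,\dots,r-1\}$ with two binary relations $\mathsf H,\mathsf V$. A *tiling* assigns a tile to each point of $\mathbb N^2$. The tiles at $(i,j),(i+1,j)$ must be related by $\mathsf H$, and those at $(i,j),(i,j+1)$ by $\mathsf V$. The set of domino systems without a tiling is $\Sigma^0_1$-complete [1]. This is the only undecidability result we use.

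## 3 Rotation Systems

We rotate the circle $\mathbb R/M\mathbb Z$ by an angle $\alpha$ and compare the orbits of $0$ and $1/2$.

**Definition 2.** A *rotation system* consists of the following data.

- A positive integer $M$ and a closed interval $I\subset(0,M)$ with rational endpoints.
- *Marked points* $0=s_0<s_1<\dots<s_d=M$. These are rational affine functions of $\alpha$, and the inequalities hold throughout $I$. For two distinct indices $b,k$ we have $s_b=1/2$ and $s_k=M-\alpha$.
- A *colour* $F_j\in\mathbb Q^h$, with $h\ge1$, for each closed arc $[s_{j-1},s_j]$.
- A finite set of *forbidden* triples in $\mathbb Q^h\times\{1,\dots,d\}^2$.

For $1\le t\le n+1$, choose an arc $i_t$ containing $t\alpha$ and an arc $j_t$ containing $t\alpha+1/2$, modulo $M$. The triple
$$\Big(\sum_{t=1}^{n}(F_{i_t}-F_{j_t}),\ i_{n+1},\ j_{n+1}\Big)$$
is an *$n$-record* of $\alpha$. There is a choice of arc only when an orbit hits a marked point.

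**Definition 3.** Let $\alpha\in I$. If $\alpha$ is irrational, every $n\ge0$ is *visible*. If $\alpha=p/q$ in lowest terms, then $n$ is visible when none of the points $t\alpha$, $t\alpha+1/2$ with $1\le t\le n+1$ lies in $[-M/q,0]$ modulo $M$.

The angle $\alpha$ *survives* if, for every visible $n$, some $n$-record is not forbidden. It is *generic* if it is irrational and $s_1,\dots,s_{d-1}$ lie in distinct orbits of the rotation.

A generic angle has exactly one $n$-record for each $n$. Visibility is needed because the scheme can run forever at a rational angle while inspecting only finitely many records.

## 4 Results on Termination

### 4.1 Simulation of Rotations

**Lemma 1.** *From a rotation system one can compute an unsatisfiable list of equations over $\{\mathbf A,\mathbf B\}$ such that, for every admissible test:*

*(a) if a generic angle survives, the solution tree has an infinite path with pairwise distinct labels;*

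*(b) if the solution tree is infinite, some angle survives.*

In the proof, narrowings of the first equation perform Rauzy induction on the rotation, and the other equations observe it. Some of them use the counting test to keep the marked points in place. Others acquire a left cut followed by a clash when a forbidden record appears. Details are in Appendix A.

### 4.2 Simulation of Tilings

**Lemma 2.** *From a domino system one can compute a rotation system such that:*

*(a) if there is a tiling, a generic angle survives;*

*(b) if any angle survives, there is a tiling.*

Here tiles are stored in the residues of the convergents $p_N/q_N$ of $\alpha$. Two colour coordinates recognize the times $n=q_N-q_{N'}$. A third measures a linear combination of $N$ and $N'$, which lets a finite forbidden set compare distant tiles. The remaining coordinates read the next digits of $\alpha$ in advance, which excludes rational angles. Details are in Appendix B.

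In particular, it is undecidable whether a rotation system has a surviving irrational angle.

### 4.3 Undecidability

**Theorem.** *Fix an admissible length test, for example the counting test. The set of lists of word equations over two letters on which the scheme terminates is $\Sigma^0_1$-complete. Hardness holds for unsatisfiable lists.*

*Proof.* Termination is semi-decidable, by running the scheme. For hardness, compose Lemmas 2 and 1. If the domino system has a tiling, the solution tree has an infinite path that is never folded, so the graph is infinite. If it has no tiling, no angle survives, so the tree is finite, and so is the graph. ∎

**Corollary.** *For any admissible test, no computable function of the length of a list bounds the size of its solution graph whenever that graph is finite. Moreover, no recursively enumerable criterion detects exactly the lists on which the scheme diverges.*

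*Proof.* Either one would make termination decidable. ∎

## 5 Discussion

The construction uses two features of the scheme in [12]: the input is a list, and branching always uses its first equation. Our lists are unsatisfiable for an elementary reason, which a solver with another selection rule could discover at once. The theorem makes no claim about such solvers, or about inputs consisting of a single equation.

Both simplification rules are also used. Splitting reads the records, while counting fixes the marked points. The proof therefore does not cover $\mathrm{AlgWE}_{\mathrm{Split}}$.

### 5.1 Related Works

Apart from [12], the closest work is that of Przybocki and Barrett [13]. They study Nielsen transformations of an equation equipped with an order on its variable boundaries. They give a sufficient condition for termination that is also necessary for a large class. Their model has no splitting rule. Eisenhofer et al. [4] combine Nielsen transformations with decomposition, integer reasoning and further rules, and note that termination is not guaranteed. We know of no earlier undecidability result for the schemes of [12].

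Satisfiability of word equations with *additional* length constraints was recently proved undecidable [5, 15]. Gambhir's proof uses the view of Nielsen graphs as counter systems, due to Lin and Majumdar [8]. Our inputs have no additional constraints, and our proof does not use these results.

Several tools come from elsewhere. The rounds in Appendix A are Rauzy induction [14], and genericity is a form of Keane's condition [7]. Proposition 4(ii) is a Denjoy–Koksma estimate. Nonnegative walks of the kind in Proposition 5, and their zeros, are studied in [2, 3]; we prove the case we need. Proposition 6 is akin to the recurrences for $q$-deformed rationals [11]. Encoding a grid by multiplications is familiar from Presburger arithmetic with unary predicates [6].

## 6 Conclusion

The classes on which the counting scheme terminates can be enlarged, but no decidable class of lists captures termination exactly. Exact arithmetic on the lengths does not change this. We leave open whether termination is decidable for a single equation, and whether it is decidable for splitting without counting.

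# Appendix

## A Auxiliary Propositions and Proof of Lemma 1

### A.1 The List of Equations

Scale the colours and forbidden vectors so that all their entries are even integers. We use *main variables* $x_1,\dots,x_d$ and further variables $y_1,\dots,y_h,z,z'$, called *tags*. We identify $\mathbb Z^h$ with the $y$-coordinates of $\pi$. The symbols $e,e',e_1,\dots,e_4$ denote fresh variables in each equation where they appear.

Put
$$U=x_1g_1x_2\cdots g_{d-1}x_d,\qquad V=x_{k+1}g'_{k+1}\cdots x_dg'_d\,x_1g'_1\cdots g'_{k-1}x_k .$$
The *gaps* $g_j$ ($j\neq d$) and $g'_j$ ($j\ne k$) are built as follows. Let $c=\mathbf A$ in the gaps $g_j$, and $c=\mathbf B$ in the gaps $g'_j$. A gap consists of a header, then pairs $cy_i$ or $cc$, then a final $c$. Every gap contains every $y_i$. The headers are
$$g'_d:\ \mathbf Bz\mathbf Bz\,\mathbf B\underline{\mathbf A}\mathbf B\,z'\mathbf Bz',\qquad g'_b:\ \mathbf Bz'\mathbf Bz'\,\mathbf B\underline{\mathbf B}\mathbf B\,z\mathbf Bz,\qquad\text{others: } czcz'ccczcz'.$$
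Choose the numbers of pairs so that
$$\pi(g'_j)-\pi(g_j)=F_{j+1}-F_j\quad(j\ne k,d),\qquad |U|_{y_1}\ne|V|_{y_1}.$$
The first condition can be met because the colours are even, so pairs $cc$ can equalize the letter counts. The second is met by padding $g_k$.

Let $U_j,V_j$ be the prefixes of $U,V$ before $x_j$, and put $\tau_j=\pi(V_j)-\pi(U_j)$. By the choice of gaps, there are vectors $\tau^\pm$ with
$$\tau_j=F_j+\tau^+\quad(j\le k),\qquad \tau_j=F_j+\tau^-\quad(j>k).$$
In the main coordinates, $\tau^+$ is $\pi(x_{k+1}\cdots x_d)$ and $\tau^-$ is $-\pi(x_1\cdots x_k)$. These two vectors are linearly independent.

For $\lambda\in\mathbb R^d$ with sum $M$, put $S_j=\lambda_1+\dots+\lambda_j$ and $\alpha(\lambda)=M-S_k$. The *constraints* are the functions
$$\pm\big(S_j-s_j(\alpha(\lambda))\big),\quad \pm\big(S_j-S_b-s_j(\alpha(\lambda))+\tfrac12\big),\quad \min I-\alpha(\lambda),\quad \alpha(\lambda)-\max I,$$
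where $0\le j\le d$. Replacing the constant $1$ by $S_d/M$ and clearing denominators turns them into integer linear forms. For $\alpha\in I$, all of them are nonpositive at the vector of arc lengths, which we denote by $\lambda^\alpha$.

The first equation of the list is the *driver*
$$U\mathbf Ae=V\mathbf Be'.$$
It is followed by four families.

**(E1)** For each main variable $x$, the equations $x=e\mathbf A$ and $x=e\mathbf B$. These make the list unsatisfiable.

**(E2)** For each tag $u$, the equation $u\mathbf Au=\mathbf B$.

**(E3)** For each nonzero constraint, an equation $eX^+e=X^-$. Here $X^\pm$ are words in the main variables, and $\pi(X^+)-\pi(X^-)$ is the coefficient vector of the constraint.

**(E4)** For each forbidden triple $(D,i,j)$ and each integer $|\delta|\le2$, an equation
$$e_1Pe_2x_ie_3=e_2Qe_1x_je_4.$$
Here $P,Q$ are words in main variables, tags and letters, chosen so that
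$$\pi(Q)-\pi(P)=\mathbf u-\mathbf u'-\pi(U_i)+\pi(U_j)+D+\delta(\tau^+-\tau^-).$$
The vectors $\mathbf u,\mathbf u'$ are those of the prefixes of $V$ before $\underline{\mathbf A}$ and $\underline{\mathbf B}$, respectively.

### A.2 Rounds

Suppose one side of the driver begins with a main variable $x$, and the other with a main variable $x'$ followed by its gap $g$. A *round* performs $x\mapsto x'gx$ by successive narrowings $x\mapsto tx$. Its effect on the driver is to move $x'g$, term by term, from the front of its side to just before the occurrence of $x$ on that side.

Initially, no proper nonempty set of main variables comes first in both orders of occurrence. Rounds preserve this property. Indeed, such a set after the move contains $x$, hence also $x'$, so it came first before the move as well.

Thus a left cut of the driver would contain all main variables, which is impossible because the numbers of $y_1$ differ. The variables $e,e'$ prevent right cuts. So during rounds the driver stays first and is never split.

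**Proposition 1.** *Every infinite path of the solution tree is a sequence of rounds.*

*Proof.* Call a position of the initial driver *even* if its number on its side is even, counting from 1. Even positions carry $\mathbf A$ on the left and $\mathbf B$ on the right. In particular, each main variable or tag is followed by the letter of its side. These facts hold again whenever both sides begin with variables, since a word of even length has then been moved.

There are three ways to leave the rounds.

*Erasing a tag.* Its equation (E2) becomes $\mathbf A=\mathbf B$.

*Erasing a main variable $x$.* If the preceding narrowing was $x\mapsto tx$ with $t$ a variable, the driver now begins with $\mathbf A$ on one side and $\mathbf B$ on the other. Otherwise, just before the erasure, the image of $x$ either is $x$ or ends with a letter followed by $x$. In the first case counting rejects (E1). In the second, one equation (E1) clashes at its right end.

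*The narrowing $\sigma:u\mapsto xu$, where the sides begin with a tag $u$ and a main variable $x$.* Consider a left cut of the substituted driver, before cancellation. Each of its prefixes has the form $\sigma(p)$, or the form $\sigma(p)x$ with $p$ followed by $u$. The old driver has no cut and $\sigma$ acts invertibly on vectors, so the two prefixes have different forms.

Hence $\pi(p)=\pi(q)+\pi(x)$ for old prefixes $p,q$, with $q$ followed by $u$. Since $x$ occurs once on each side, $q$ does not contain $x$, so it lies on the side beginning with $u$. Its length is even, so $p$ is followed by a letter $c$ in an even position.

After simplification, the first equation therefore begins with $u$ against such a letter $c$. Erasing $u$ gives a clash, since $u$ is followed by the other letter. The narrowing $u\mapsto cu$ turns (E2) into $xcu\mathbf Axcu=\mathbf B$, which counting rejects. ∎

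### A.3 Chains of Gaps

Let $\sigma$ be the composition of $T$ rounds, and let $\hat\sigma$ be its unimodular action on vectors. Treat the gaps as distinct indivisible symbols. Then
$$\sigma(U)=WU',\qquad\sigma(V)=WV',$$
where $U'\mathbf Ae=V'\mathbf Be'$ is the current driver and $W$ contains at least $T$ gaps.

Fix a gap $g'_j$. An occurrence of it in $W$, viewed in $\sigma(U)$, lies inside some factor $\sigma(x_i)$. Call $i$ its *index*. Its *successor* is the corresponding occurrence inside the factor $\sigma(x_i)$ of $\sigma(V)$.

**Proposition 2.** *The occurrences of $g'_j$ in $\sigma(V)$ form a single chain of successors $o_1,\dots,o_{n+1}$. Here $o_1$ is the occurrence inherited from $V$, and $o_{n+1}$ is the one in $V'$. The same holds for $g_j$ with the sides exchanged.*

*Proof.* The successor map is injective, misses only the inherited occurrence, and is undefined only at the occurrence in $V'$. It remains to exclude cycles. A step of index $i$ adds $\hat\sigma\tau_i$ to the vector of the preceding prefix. No nonempty sum of the $\tau_i$ is zero, by the independence of $\tau^\pm$ in the main coordinates. ∎

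Write $i_1,i_2,\dots$ for the indices along the chain of $g'_d$, and $j_1,j_2,\dots$ for those along the chain of $g'_b$.

**Proposition 3.** *The $\sigma$-image of the equation (E4) for $(D,i,j)$ and $\delta$ has a left cut if and only if, for some $n$,*
$$(i_{n+1},j_{n+1})=(i,j),\qquad\sum_{t\le n}(F_{i_t}-F_{j_t})=D,\qquad\sum_{t\le n}\big([i_t\le k]-[j_t\le k]\big)=\delta .$$
*In that case, splitting produces a clash.*

*Proof.* The variables $e_1,\dots,e_4$ force a cut to end after a prefix $p$ of $\sigma(x_i)$ and a prefix $q$ of $\sigma(x_j)$. The cut condition is
$$\pi(p)-\pi(q)=\hat\sigma(\pi(Q)-\pi(P)).$$

Call the number of $z$ minus the number of $z'$ the *height* of a word. Gaps have height $0$, so $\sigma$ preserves height. The heights of $Q$ and $P$ differ by $4$. By the form of the headers, $p$ must have height $2$ and $q$ height $-2$. So, up to adjacent letters, $p$ ends just before $\underline{\mathbf A}$ in a copy of $g'_d$, and $q$ just before $\underline{\mathbf B}$ in a copy of $g'_b$.

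Let these copies have numbers $n+1$ and $n'+1$ in their chains. The prefix ending exactly before $\underline{\mathbf A}$ has vector
$$\hat\sigma\Big(\mathbf u+\sum_{t\le n}\tau_{i_t}-\pi(U_i)\Big),$$
and similarly for $\underline{\mathbf B}$. So, in all variable coordinates, the cut condition gives
$$\sum_{t\le n}\tau_{i_t}-\sum_{t\le n'}\tau_{j_t}=D+\delta(\tau^+-\tau^-).$$
The main coordinates give $n=n'$ and the formula for $\delta$. The $y$-coordinates then give the formula for $D$.

Conversely, the stated conditions imply the last equality in every coordinate. Hence there is a cut followed by $\mathbf A$ and $\mathbf B$. Cuts persist under substitution and are linearly ordered, so repeated splitting exposes this clash regardless of earlier splits. ∎

We now relate chains to orbits. Give the current main variables nonnegative real lengths, and give all gaps length zero. Let $\lambda_j$ be the resulting length of $\sigma(x_j)$. The vectors $\lambda$ of sum $M$ obtained in this way form a simplex $\Delta_T$, and $\Delta_{T+1}\subseteq\Delta_T$.

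For $\lambda\in\Delta_T$, let $L_T$ be the length of $W$, and let $\xi_t$ be the position of $o_t$. If $o_t$ belongs to the chain of $g'_j$ and has index $i$, then
$$\xi_1=S_j+\alpha(\lambda)-M[j>k],\qquad S_{i-1}\le\xi_t\le S_i,\qquad \xi_{t+1}=\xi_t+\alpha(\lambda)-M[i>k].\tag{1}$$
The last member of a chain lies in $[L_T,M]$, and all others lie in $[0,L_T]$. The chain of $g_j$ starts at $S_j$ and follows the inverse rotation.

### A.4 Proof of Lemma 1

**(a)** Let $\alpha$ be a generic survivor. Start with the lengths $\lambda^\alpha$. In each round, substitute for the longer of the two leading variables and subtract the shorter length from it.

The two lengths are never equal. Otherwise the gaps following them would have equal positions. By (1), this gives $s_i+t\alpha\equiv s_j\pmod M$ with $t\ge1$, $1\le i\le d$, $i\ne k$ and $1\le j<d$. Genericity forces $i=j$ or $(i,j)=(d,k)$, and both contradict irrationality. We thus obtain infinitely many rounds, with $\lambda^\alpha$ interior to every $\Delta_T$.

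We check that no node on this path is closed. The driver and (E1)–(E3) have no cuts or clashes. By (1), the indices $i_t,j_t$ are the arcs containing $t\alpha$ and $t\alpha+1/2$. So Proposition 3 shows that (E4) has no left cut after a round. Since cuts persist, it has none during a round either. The variables $e_3,e_4$ exclude right cuts.

For the length test, fix $T$ and choose a rational $\alpha'\in I$ with $\lambda^{\alpha'}$ interior to $\Delta_T$. Now give letters length $1$ and tags length $0$. Take a large integer $R$ such that $R\lambda^{\alpha'}$ has even integer entries. The system $|\sigma(x_j)|=R\lambda^{\alpha'}_j$ has a unimodular matrix, so its solution is integral. For large $R$ it is positive.

All constraints now have even nonpositive values, so the length equations of (E3) can be solved for $e$. Those of (E2) hold. In the other equations the fresh variables can absorb the difference of lengths. This solution also pulls back to all earlier nodes. Hence no admissible test rejects.

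Finally, the total length of (E1) increases at every step, so the labels are distinct.

**(b)** By König's lemma and Proposition 1, there is an infinite sequence of rounds with no closed node. The set $\Delta=\bigcap_T\Delta_T$ is nonempty, compact and convex.

*The angle is constant on $\Delta$.* Since $W$ contains at least $T$ gaps, there are arbitrarily long chains. By (1), a chain with $n$ steps places $\alpha(\lambda)$ within $M/n$ of a number depending only on its indices. So $\alpha(\lambda)$ has a single value $\alpha$ on $\Delta$.

*Each constraint is nonpositive somewhere on $\Delta$.* Otherwise, by compactness, it is positive on some $\Delta_T$. Then all main coordinates of $\hat\sigma(\pi(X^+)-\pi(X^-))$ are positive. Each later round $x\mapsto x'gx$ adds a positive integer multiple of $\pi(x'g)$ to this vector. Every gap contains letters and all tags, so counting eventually rejects (E3), a contradiction.

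It follows that $\alpha\in I$. By convexity, each constraint listed with both signs vanishes somewhere on $\Delta$.

*The chains give records of $\alpha$.* On the chain of $g'_d$, the position $\xi_t\equiv t\alpha$ is independent of $\lambda\in\Delta$. Evaluate each inequality in (1) at a point where the corresponding constraint $S_j-s_j$ vanishes. This shows that arc $i_t$ contains $t\alpha$. On the chain of $g'_b$, the difference $\xi_t-S_b\equiv t\alpha$ is independent of $\lambda$. The second family of constraints shows in the same way that arc $j_t$ contains $t\alpha+1/2$.

*The chains reach every visible time.* Fix $\lambda\in\Delta$ with $S_b=1/2$, and let $L=\lim L_T$. The interval $[0,L]$ contains arbitrarily long orbit segments. So $L=M$ if $\alpha$ is irrational, and $L\ge M-M/q$ if $\alpha=p/q$ in lowest terms.

Suppose one of the two chains never has more than $n$ members in $W$. Its last member lies in $[L_T,M]$ for every $T$. Hence $t\alpha$ or $t\alpha+1/2$ lies in $[L,M]$ modulo $M$ for some $1\le t\le n+1$. This is impossible when $n$ is visible.

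So for every visible $n$ the chains eventually supply an $n$-record. Its number $\delta$ satisfies $|\delta|\le2$, by (1) and because all positions lie in $[0,M]$. By Proposition 3 the record is not forbidden. Hence $\alpha$ survives. ∎

## B Auxiliary Propositions and Proof of Lemma 2

### B.1 Digits

Give each tile $v\in\{0,\dots,r-1\}$ two *codes*,
$$\mathrm{lo}(v)=v,\qquad\mathrm{hi}(v)=10r^2+rv.$$
Choose $M'>30r^2$ coprime to $26$, and put $M=13M'$ and $K=100M$. Each of $\mathrm{hi}(v)\pm\mathrm{lo}(v')$, taken modulo $M'$, determines the pair $(v,v')$.

The multiples of $26$ in $[K,K+2M)$ represent each residue modulo $M'$ once. Let $\mathcal K$ consist of those congruent to some $\mathrm{hi}(v')-\mathrm{lo}(v)$ or some $\mathrm{lo}(v)-\mathrm{hi}(v)$. A sequence of digits $a_0,a_1,\dots$ is *regular* if $a_N\in\mathcal K$ for even $N$ and $a_N=K$ for odd $N$.

Choose $0<p_0<M$ with $p_0\equiv3\pmod{13}$ and $p_0\equiv1\pmod{M'}$. Put $p_{-1}=p_0-1$ and $q_{-1}=q_0=1$, and define
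$$p_{N+1}=a_Np_N-p_{N-1},\qquad q_{N+1}=a_Nq_N-q_{N-1}.$$
All $q_N$ are odd, and $p_Nq_{N-1}-p_{N-1}q_N=1$. Put $c_i=a_0+a_2+\dots+a_{2i}$ modulo $M'$, with $c_{-1}=0=\mathrm{lo}(0)$. The recurrence gives the following residues.

| $N$ | $4\nu$ | $4\nu+1$ | $4\nu+2$ | $4\nu+3$ |
|---|---|---|---|---|
| $p_N \bmod 13$ | $3$ | $-2$ | $-3$ | $2$ |
| $p_N \bmod M'$ | $1$ | $c_{2\nu}$ | $-1$ | $-c_{2\nu+1}$ |

The digits *encode* a tile sequence $(w_\nu)$ if $c_{2\nu}=\mathrm{hi}(w_\nu)$ and $c_{2\nu+1}=\mathrm{lo}(w_\nu)$ for all $\nu$. Every tile sequence is encoded by regular digits. Conversely, regular digits for which all $c_i$ are codes encode a tile sequence. Indeed, the allowed differences force low and high codes to alternate, and force $\mathrm{lo}(v)$ after $\mathrm{hi}(v)$.

For real $\alpha$, put $\theta_N=q_N\alpha-p_N$, $\omega_N=\theta_{N-1}/\theta_N$ and $\kappa_N=q_N\theta_N$. Then
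$$\omega_N=a_N-\frac1{\omega_{N+1}},\qquad\frac1{\kappa_N}=\omega_N-\frac{q_{N-1}}{q_N}.\tag{2}$$
Given regular digits $a_0,\dots,a_{N-1}$, say that $\alpha$ has *order $N$* if $\omega_N\in[K/2,2K]$. In that case
$$\frac1{2K}\le\kappa_N\le\frac1{40M},$$
and $\theta_0,\dots,\theta_N$ are positive, each at most $2/K$ times the preceding one.

An infinite regular sequence defines a *regular angle* by $\omega_0=a_0-1/(a_1-1/(a_2-\cdots))$. This angle satisfies $a_N-1<\omega_N<a_N$, so it has every order. It is irrational because $0<\theta_N\to0$.

### B.2 Sums Along the Orbit

Put
$$\chi(x)=(-1)^{\lfloor2x\rfloor},\qquad\ell(n)=\sum_{t=1}^n\chi(t\alpha),\qquad G_N(x)=\sum_{t=1}^{q_N}\chi(x+t\alpha).$$

**Proposition 4.** *Let $\alpha$ have order $N$, and omit the subscript $N$.*

*(i) For $0<t\le3q$, we have $t\alpha\notin\frac12\mathbb Z$ and $\lfloor2t\alpha\rfloor=\lfloor2tp/q\rfloor$.*

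*(ii) $|G(x)|\le3$ for all $x$.*

*(iii) $G(x)=\operatorname{sign}(x+\theta)$ if $|x|\le5\theta$ and $x\ne-\theta$.*

*Proof.* We have $t\alpha=tp/q+t\theta/q$ and $6\theta<1/(2q)$. This gives (i).

Since $q$ is odd, the values of $\chi$ at the points $x+tp/q$, $1\le t\le q$, sum to $\pm1$. These points are $1/(2q)$ apart modulo $1/2$. So shifts of at most $\theta$ change at most one value, which gives (ii).

In (iii), the terms with $t<q$ equal $\chi(tp/q)$ and cancel in pairs. The last term is $\chi(x+\theta)$. ∎

**Proposition 5.** *For regular $\alpha$, the equalities $\ell(n)=0$ and $\ell(3n)=4$ hold exactly when $n=q_N-q_{N'}$ for some $N>N'\ge0$.*

*Proof.* We first show that $\ell\ge0$ and that its zeros are the sums of distinct numbers $q_{N+1}-q_N$, $N\ge0$. We use induction over the ranges $0\le n<q_N$, the case $N=0$ being trivial.

For $0<t<q_{N+1}$ we have $\chi(t\alpha)=\chi(tp_{N+1}/q_{N+1})$. This changes sign under $t\mapsto q_{N+1}-t$, so
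$$\ell(q_{N+1}-1-n)=\ell(n).$$
Next, $p_{N+1}/q_{N+1}-p_N/q_N=1/(q_Nq_{N+1})$. So for $0<t<q_{N+1}/2$ we also have $\chi(t\alpha)=\chi(tp_N/q_N)$. The latter sequence has period $q_N$ and sum $1$ over a period. Hence $\ell(n)=\ell(n-q_N)+1$ for $q_N\le n<q_{N+1}/2$.

It follows that $\ell\ge0$ below $q_{N+1}$, and that the zeros there are the old zeros and their reflections. The old zeros are symmetric in $[0,q_N-1]$, so their reflections are their translates by $q_{N+1}-q_N$. This completes the induction.

Merging consecutive summands, we can write each zero as
$$n=q_{N_1}-q_{N_2}+\dots+q_{N_{2j-1}}-q_{N_{2j}},\qquad N_1>\dots>N_{2j}\ge0.$$
Compute $\ell(3n)$ by adding three blocks of length $q_{N_1}$, removing three of length $q_{N_2}$, and so on. Before stage $i$, the current point is congruent modulo $1$ to some $x$ with $|x|<\theta=\theta_{N_i}$. Moreover, $x>0$ when $i$ is even. By Proposition 4(iii), an odd stage contributes $3$, and an even stage contributes
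$$-G(x-\theta)-G(x-2\theta)-G(x-3\theta)=1.$$
Hence $\ell(3n)=4j$. ∎

Define $\Phi$ on $\mathbb Z/13\mathbb Z$ by
$$\Phi(2)=\Phi(-2)=1,\qquad\Phi(-4)=-2,\qquad\Phi(4)=-4,\qquad\Phi(1)=4,$$
and $\Phi=0$ elsewhere. Its values sum to zero. So there is a rational-valued function $\gamma$ on $\mathbb Z/13\mathbb Z$, also of sum zero, with $\gamma(j)-\gamma(j-1)=\Phi(j)$. Put
$$C(n)=\sum_{t=1}^n\gamma(\lfloor t\alpha\rfloor).$$

**Proposition 6.** *Let $\alpha$ be regular and $N>N'\ge0$. With $\nu=\lfloor N/4\rfloor$ and $\nu'=\lfloor N'/4\rfloor$,*
$$C(q_N-q_{N'})=\Phi(p_N)(\nu-\nu')+\Phi(p_N-p_{N'})\,\nu'+\beta_{N,N'}.$$
*The constant $\beta_{N,N'}$ is computable and depends only on $N,N'$ modulo $4$.*

*Proof.* Let $\zeta$ be a primitive 13th root of unity, and put $H_N=\sum_{0<t<q_N}\zeta^{\lfloor t\alpha\rfloor}$. Proposition 4(i) gives $\lfloor(q_N-t)\alpha\rfloor=p_N-1-\lfloor t\alpha\rfloor$ for $0<t<q_N$. Applying this at $N$ and at $N'$, we get
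$$\sum_{q_N-q_{N'}<t<q_N}\zeta^{\lfloor t\alpha\rfloor}=\zeta^{p_N-p_{N'}}H_{N'}.\tag{3}$$

For $0\le t<q_{N+1}$ we have $\lfloor t\alpha\rfloor=\lfloor tp_{N+1}/q_{N+1}\rfloor=\lfloor tp_N/q_N\rfloor$. The sum of $\zeta^{\lfloor tp_N/q_N\rfloor}$ over $0\le t<a_Nq_N$ vanishes, because $13\mid a_N$ and $13\nmid p_N$. So $1+H_{N+1}$ is minus the sum of its last $q_{N-1}$ terms.

Let $N\ge1$, and shift these terms down by $(a_N-1)q_N$. The first then has $t=q_N-q_{N-1}$ and exponent $p_N-p_{N-1}-1$. The others are given by (3). Therefore
$$1+H_{N+1}=-\zeta^{-p_{N-1}}(\zeta^{-1}+H_{N-1}).$$
Apply this twice, using $p_{N+2}\equiv-p_N\pmod{13}$. For all $N\ge0$ we obtain
$$H_{N+4}=H_N+(1-\zeta^{-1})(\zeta^{p_N}-1).$$
Also $H_0=0$ and $H_1=-1-\zeta^{-3}$, so $H_0,\dots,H_3$ do not depend on $\alpha$.

By (3), the sum of $\zeta^{\lfloor t\alpha\rfloor}$ over $1\le t\le q_N-q_{N'}$ is $H_N-\zeta^{p_N-p_{N'}}H_{N'}$. Up to a constant depending on the two classes modulo $4$, this equals
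$$(1-\zeta^{-1})\big[(\nu-\nu')(\zeta^{p_N}-1)+\nu'(\zeta^{p_N-p_{N'}}-1)\big].$$
The $\mathbb Q$-linear map $\zeta^j\mapsto\gamma(j)$ is well defined, since $\gamma$ has sum zero. It sends $(1-\zeta^{-1})(\zeta^j-1)$ to $\Phi(j)$, which gives the formula. ∎

### B.3 The Rotation System

Let $m$ be a multiple of $6$, to be fixed after Proposition 7. Take the digits encoding $\nu_0$ copies of tile $0$, with $\nu_0$ so large that $q_{4\nu_0}>2m$. Let $I$ be the interval of angles of order $4\nu_0$ for these digits.

Mark the point $M-\alpha$ and all points
$$(k+l\alpha)/m\bmod M,\qquad k\in\mathbb Z,\quad0\le l<m.$$
Two of them can collide only if $\alpha$ is rational with denominator below $2m$. A rational in $I$ has denominator at least $1/\theta_{4\nu_0}>2m$. So the order of the marked points is constant on $I$. Since the coefficients $l/m$ are distinct modulo $1$, every irrational angle in $I$ is generic.

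We use the functions
$$\chi(x),\qquad\chi(3x)+\chi(3x-\alpha)+\chi(3x-2\alpha),\qquad\gamma(\lfloor x\rfloor),$$
and, for each $s=(k+l\alpha)/m$ with $0\le k<m$ and $0<l<m$, the function
$$\chi(x-s)+\chi(x-\alpha+s).$$
Each such function $g$ can be written as $F(x)-F(x+1/2)$, with $F$ constant on the open arcs. For $\gamma(\lfloor x\rfloor)$, take partial sums over half-unit intervals. For the others, take $F=g/2$. The values of these functions $F$ on the arcs do not depend on $\alpha\in I$, and they define the colours.

When the orbit avoids their discontinuities, the first three coordinates of an $n$-record are $\ell(n)$, $\ell(3n)$ and $C(n)$. Denote the other coordinates by $D_s$.

A record $(D,i,j)$ determines three further quantities.

- Its *residue* is $\rho=u-p_0\bmod M$, where arc $i$ lies in $[u,u+1]$ with $u$ an integer.
- It is *low* if arc $i$ lies in $[u,u+\theta_0/2]$. Both endpoints of this interval are marked.
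- Its *weight* is $X=\frac12\sum_s|D'_s|$, where $D'=D+F_i-F_j$.

For regular $\alpha$ and $n=q_N-q_{N'}$, we have
$$(n+1)\alpha=(p_N-p_{N'}+p_0)+(\theta_N-\theta_{N'}+\theta_0).$$
So the $n$-record has residue $p_N-p_{N'}$, and it is low exactly when $N'=0$. Proposition 4(ii) gives $|D_s|\le12$.

**Proposition 7.** *Let $\alpha\in I$ have order $N$. Every $(q_N-1)$-record of $\alpha$ satisfies $|D_s|\le12$ and*
$$X=2m^2\kappa_N+O(m),$$
*with an absolute implied constant. This includes rational $\alpha$ and all choices of arcs.*

*Proof.* Omit the subscript $N$. If no discontinuity is hit, reversing the order of summation in the second summand gives
$$D'_s=\sum_{t=1}^{q}\big(\chi(t\alpha-s)-\chi(t\alpha-s-\theta)\big).$$
The points $t\alpha$, $1\le t\le q$, are more than $\theta$ apart modulo $1/2$. So at most one $t$ has $t\alpha-s\in\frac12\mathbb Z+[0,\theta]$. There are three cases.

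- If there is no such $t$, then $D'_s=0$.
- If the point is interior to this set, then $|D'_s|=2$.
- If it is on the boundary, one time step has an ambiguous contribution. Proposition 4(ii) then gives $|D'_s|\le6+4$.

In all cases $|D_s|\le|D'_s|+2\le12$.

Put $u=mt-l$. The interior case means that $0<u\alpha-k'<m\theta$ for some $k'\equiv k\pmod{m/2}$. So the number of $s$ in this case is twice the number of integer points $(u,k')$, with $m\nmid u$, in the parallelogram
$$0<u<mq,\qquad0<u\alpha-k'<m\theta.$$
The boundary cases correspond to points of its boundary. The points with $m\mid u$ correspond to the $m$ omitted values $s=k/m$, so there are $O(m)$ of them.

The parallelogram has area $m^2\kappa$. With $x=u\alpha-k'$, the coordinates of $(u,k')$ in the lattice basis $(q_N,p_N),(q_{N-1},p_{N-1})$ are
$$\theta_{N-1}u-q_{N-1}x\qquad\text{and}\qquad qx-\theta u.$$
Both are at most $2m$ in absolute value, because $q\theta_{N-1}=1+q_{N-1}\theta\le2$. A parallelogram inside $[-2m,2m]^2$ has $O(m)$ lattice points on its boundary. Its number of interior lattice points differs from its area by $O(m)$. ∎

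Put $\eta=M/K^4$. Fix $m$ so large that, in Proposition 7, $X>0$ and
$$\big|2m^2/X-1/\kappa_N\big|\le\eta.\tag{4}$$
Such an $m$ is computable from $K$, since $\kappa_N\ge1/(2K)$.

Let $f(u)=1/(K-1/u)$. From
$$f(u)-f(K)=\frac{1/u-1/K}{(K-1/u)(K-1/K)}$$
we obtain
$$|f(u)-f(K)|\le3\eta\quad\text{for }K-1\le u\le K+2M,\tag{5}$$
$$f([K/2,2K])\supseteq[f(K)-50\eta,\ f(K)+50\eta].\tag{6}$$
For even $N\ge2$ we have $a_{N-1}=K$, so $q_{N-1}/q_N=f(q_{N-1}/q_{N-2})$. Hence (5) gives
$$|q_{N-1}/q_N-f(K)|\le3\eta.\tag{7}$$

Consider triples $(D,i,j)$ with $D$ in the lattice generated by the colours. Call one a *test triple* if its first two coordinates are $0$ and $4$, and all $|D_s|\le12$. Write $C$ for its third coordinate, and put $\beta=\max|\beta_{N,N'}|$. We forbid the test triples of the following four kinds.

**(F1)** The triple is low, $\rho\equiv0$ or $-6\pmod{13}$, and $|C|\le\beta$. Moreover, either $X=0$, or no $a\in\mathcal K$ satisfies
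$$|2m^2/X-a+2f(K)|\le7\eta.$$

**(F2)** We have $|C|\le\beta$ and, for a sign $\epsilon=\pm1$, $\rho\equiv-5\epsilon\pmod{13}$, while $\epsilon\rho+1$ is not a code modulo $M'$.

**(F3)** We have $\rho\equiv-4\pmod{13}$ and $C=\beta_{1,3}+1-2\nu_0$. Moreover, $\rho\equiv\mathrm{hi}(v)+\mathrm{lo}(v')\pmod{M'}$ with $(v',v)\notin\mathsf H$.

**(F4)** We have $\rho\equiv4\pmod{13}$ and $C=\beta_{3,1}+2-4\nu_0$. Moreover, $-\rho\equiv\mathrm{lo}(v)+\mathrm{hi}(v')\pmod{M'}$ with $(v',v)\notin\mathsf V$.

All coordinates are bounded, so the forbidden set is finite and computable.

Put $\mu(\nu)=2(\nu-\nu_0)+1$.

**Proposition 8.** *A regular angle in $I$ survives if and only if its digits encode a tile sequence $(w_\nu)$ such that, for all $\nu'\ge\nu_0$,*
$$\mu(\nu)=3\mu(\nu')\Rightarrow(w_{\nu'},w_\nu)\in\mathsf H,\qquad\mu(\nu)=5\mu(\nu')\Rightarrow(w_{\nu'},w_\nu)\in\mathsf V.\tag{8}$$

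*Proof.* By Proposition 5, the records that are test triples are exactly those at the times $q_N-q_{N'}$. We examine the four kinds using the table of residues.

Kind (F1) would require $N'=0$ and even $N\ge2$. By (2),
$$1/\kappa_N=a_N-f(\omega_{N+2})-q_{N-1}/q_N.$$
So (4), (5) and (7) show that $a=a_N$ satisfies the inequality in (F1). This kind never occurs.

If $\rho\equiv-5\epsilon\pmod{13}$, then $(N,N')$ is $(1,0)$, $(2,3)$, $(3,2)$ or $(0,1)$ modulo $4$. In each case $\epsilon\rho+1\equiv c_i\pmod{M'}$, where $2i+1$ is the odd member of the pair. For the pair $(2i+1,2i)$, Proposition 6 gives $|C|\le\beta$. So (F2) is avoided exactly when all $c_i$ are codes, that is, when the digits encode a sequence $(w_\nu)$. Assume this from now on.

The congruence $\rho\equiv-4\pmod{13}$ means $N=4\nu+1$ and $N'=4\nu'+3$. Then
$$C=\beta_{1,3}+\nu-3\nu',\qquad\rho\equiv\mathrm{hi}(w_\nu)+\mathrm{lo}(w_{\nu'})\pmod{M'}.$$
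The value of $C$ in (F3) is attained exactly when $\mu(\nu)=3\mu(\nu')$.

Similarly, $\rho\equiv4\pmod{13}$ means $N=4\nu+3$ and $N'=4\nu'+1$. Then
$$C=\beta_{3,1}+\nu-5\nu',\qquad-\rho\equiv\mathrm{lo}(w_\nu)+\mathrm{hi}(w_{\nu'})\pmod{M'}.$$
The value in (F4) is attained exactly when $\mu(\nu)=5\mu(\nu')$.

Under either relation, $N>N'$ is equivalent to $\nu'\ge\nu_0$. So (F3) and (F4) are avoided exactly when (8) holds. ∎

### B.4 Proof of Lemma 2

**(a)** Given a tiling, put $w_\nu=0$ for $\nu<\nu_0$. For $\nu\ge\nu_0$, let $w_\nu$ be the tile at $(i,j)$, where $3^i$ and $5^j$ are the largest powers of $3$ and $5$ dividing $\mu(\nu)$. Then (8) holds. The regular angle encoding this sequence lies in $I$, is generic, and survives by Proposition 8.

**(b)** Let $\alpha$ survive. We first show that it is regular. It has order $4\nu_0$ because it lies in $I$. Suppose it has even order $N\ge4\nu_0$. We find two more digits for which it has order $N+2$.

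The time $n=q_N-1$ is visible. This needs checking only for rational $\alpha=p/q$. In that case $\theta_N\ge1/q$, so
$$M/q\le M\theta_N\le1/(40q_N).$$
For $1\le t\le q_N$, both $t\alpha$ and $t\alpha+1/2$ lie in $\frac1{2q_N}\mathbb Z+(0,\theta_N]$. This set misses $[-M/q,0]$ modulo $M$.

So some $n$-record is not forbidden. By Proposition 4(i), its first three coordinates are the same as for any regular angle with digits beginning $a_0,\dots,a_{N-1}$. By Propositions 5 and 6, they are $0$, $4$ and $\beta_{N,0}$. By Proposition 7, it is a test triple. Since $q_N\alpha=p_N+\theta_N$, it is low and has residue $p_N-p_0\equiv0$ or $-6\pmod{13}$.

The record is not of kind (F1), so some $a\in\mathcal K$ satisfies the inequality there. Together with (2), (4) and (7), this gives
$$|a-\omega_N-f(K)|\le11\eta.$$
By (6), $a-\omega_N=f(u)$ for some $u\in[K/2,2K]$. With $a_N=a$ and $a_{N+1}=K$, we get $\omega_{N+2}=u$, as required.

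By induction, $\alpha$ is regular. Proposition 8 now gives a tile sequence satisfying (8). At the point $(i,j)$, place the tile $w_\nu$ with $\mu(\nu)=3^i5^j$. This is a tiling. ∎
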